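\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\operatorname{Sc}}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Optimal Galerkin AMG for jump coefficient problems:\\
existence in two dimensions and an obstruction in three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a Galerkin multigrid method with point smoothing can have both a uniform convergence rate and bounded operator complexity when the diffusion coefficient is arbitrary. The answer depends on the dimension. For linear finite elements on a shape regular planar mesh and any positive scalar coefficient, we construct a Galerkin hierarchy of linear size whose V-cycle, with one Gauss--Seidel sweep over the $F$-points of each level, converges at a rate depending only on the shape regularity. The setup takes expected linear time in exact arithmetic. The construction realizes small planar $M$-matrix relatives exactly as Galerkin products. In three dimensions we give a two-valued coefficient on a uniform mesh for which every Galerkin hierarchy of bounded operator complexity needs polynomially more than linear work with Gauss--Seidel or Jacobi smoothing. Throughout, operator complexity is measured by the symbolic sparsity patterns of the Galerkin products.
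\end{abstract}

\section{Introduction}

A multigrid method is called optimal if one cycle costs a fixed number of operations per unknown and reduces the error by a fixed factor. Algebraic multigrid (AMG) was introduced to achieve this without a hierarchy of meshes \cite{BMR,RS}, and diffusion with a strongly discontinuous coefficient has always been one of its main targets. In the standard form of AMG the smoother is a point relaxation, and each coarse matrix is the Galerkin product $P^TAP$. The two requirements then compete. Accurate prolongations fill in the coarse matrices, while the errors made by sparse prolongations accumulate over the levels.

The two-level theory is well developed; see the survey \cite{XZ17} and the recent work \cite{KSA}. Xu, Zhang and Zikatanov \cite{XZZ} showed that the stiffness matrix of a jump coefficient problem on a shape regular mesh is spectrally equivalent to an $M$-matrix, which they call an $M$-matrix relative. They used it to prove uniform two-level convergence of classical AMG in two and three dimensions. They also pointed out that most multilevel results rely on geometric grids or on unrealistic assumptions.

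The multilevel results known to us do not give both requirements for arbitrary coefficients. Estimates for geometric multigrid, such as \cite{XuZhu}, assume that the coarse mesh resolves the jumps. The aggregation method of Napov and Notay \cite{NN} has a guaranteed convergence rate for diagonally dominant $M$-matrices, but no worst-case bound on its complexity. More is known if the Galerkin condition is given up, as is often done in practice \cite{FS}. Koutis and Miller \cite{KM} solve planar Laplacian systems with linear work by recursive preconditioning. Lee, Peng and Spielman \cite{LPS} obtain preconditioners of linear size for all diagonally dominant matrices by sparsifying Schur complements, and Jambulapati and Sidford \cite{JS} solve general Laplacian systems in nearly linear time with only $\log\log$ factors. A proof that AMG itself is optimal for diagonally dominant $M$-matrices, or only for planar ones, is posed as an open problem in \cite[Problem 2.3]{Simons}.

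In this paper we determine whether the two-level theorem of \cite{XZZ} has an optimal multilevel counterpart among Galerkin methods with point smoothing. We count every entry in the symbolic pattern of a Galerkin product, whether or not its value cancels.

In two dimensions the answer is yes (Theorem~\ref{thm:2d} and Corollary~\ref{cor:fem}). For linear elements on any shape regular triangulation, with any positive scalar coefficient, there is a Galerkin hierarchy of size $O(n)$ whose V-cycle converges uniformly with one Gauss--Seidel sweep over the $F$-points of each level. It is computed in $O(n)$ expected operations of exact arithmetic. For a diagonally dominant $M$-matrix whose graph is planar and of bounded degree, all coarse matrices are $M$-matrices, full Gauss--Seidel sweeps in any order may be used, and the convergence factor can be made smaller than any prescribed number. This answers the planar variant of the problem in \cite{Simons} for bounded degree, in exact arithmetic and with no restriction on the size of the entries.

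In three dimensions the answer is no (Theorem~\ref{thm:3d}). We give a Neumann problem on a uniform mesh with a coefficient taking two values, which is the model problem of \cite{XZZ}. For every Galerkin hierarchy of bounded operator complexity, and every cycle built from Gauss--Seidel or damped Jacobi steps, the work needed to gain one digit is at least $cn^{1+\gamma}$, with $\gamma>0$ depending only on the complexity. If the coefficient may take $O(\log n)$ values, uniform convergence forces operator complexity of order at least $\log n$. No locality or sign condition is imposed on the prolongations.

The construction in two dimensions rests on the observation that a small enough matrix dominating a local Schur complement is \emph{exactly} a Galerkin product (\S\ref{sec:galerkin}). We apply it to the sparsifiers of Li and Schild \cite{LS}, which preserve planarity. Repeatedly replacing the pieces of a planar graph by smaller planar graphs is a known device, used for distances in \cite{CKT}. The main difficulty here is that the supports of nested basis functions can only grow. We control their overlaps with a partition lemma (\S\ref{sec:partition}) and a sampling argument in the manner of Clarkson and Shor \cite{CS}. The result is a statement about what Galerkin AMG can achieve, and not a practical algorithm: the constants are very large, the prolongations have entries of both signs, and the first of them is only a local change of basis.

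\section{Model problems and $M$-matrix relatives}\label{sec:model}

We consider
\begin{equation}\label{pde}
-\nabla\cdot(\alpha\nabla u)=f\quad\text{in }\Omega\subset\R^d,\qquad d=2,3,
\end{equation}
with a bounded positive scalar coefficient $\alpha$ and homogeneous Dirichlet, Neumann or mixed boundary conditions. Continuous piecewise linear elements give a system $Au=f$ with $n$ unknowns. We write $a(u,v)=(Au,v)$ and $a(u)=\|u\|_A^2=a(u,u)$, and use the same convention for other forms. If $A$ is singular, projections and operator norms are taken modulo its kernel.

A \emph{graph form} on a graph $G$ is a quadratic form
\[
a(u)=\sum_{e=xy}\omega_e(u_x-u_y)^2+\sum_x\omega_xu_x^2
\]
with real weights on the edges and vertices. It is \emph{positive} if all $\omega_e>0$ and all $\omega_x\ge0$. The matrices of positive forms are the symmetric diagonally dominant $M$-matrices, where, as in \cite{XZZ}, an $M$-matrix may be singular. We assume that $G$ is connected; otherwise its components are treated separately.

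We need the following quantitative version of an $M$-matrix relative.

\begin{definition}
A positive form $b$ on $G$ is a \emph{$\kappa$-relative} of a graph form $a$ on $G$ if every weight of $b$ is at least the corresponding weight of $a$, and $b\le\kappa a$, where $\kappa\ge1$.
\end{definition}

Thus $a\le b\le\kappa a$, and a positive form is its own $1$-relative. The next lemma is a variant of \cite[Theorem 5.1]{XZZ}.

\begin{lemma}\label{lem:fem}
Let $d=2$ and let all angles of the triangulation be at least $\vartheta>0$. Then $a$ is a graph form on a planar graph of degree at most $\Delta$, and it has a $\kappa$-relative, where $\Delta$ and $\kappa$ depend only on $\vartheta$.
\end{lemma}

\begin{proof}
Let $\alpha_T$ be the mean of $\alpha$ on a triangle $T$. The contribution of $T$ to the weight of one of its edges is $\frac12\alpha_T$ times the cotangent of the opposite angle. Define $b$ by replacing each cotangent with $\cot\vartheta$. Since $\sum_{xy\subset T}(u_x-u_y)^2\le C(\vartheta)\int_T|\nabla u|^2$, we have $b\le\kappa a$. Setting the Dirichlet values to zero turns some edge terms into vertex terms and preserves these properties. The degree is bounded in terms of $\vartheta$.
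\end{proof}

\section{An abstract multilevel method}\label{sec:abstract}

A \emph{Galerkin hierarchy} is given by matrices $P_\ell\in\R^{n_\ell\times n_{\ell+1}}$, $0\le\ell<\ell_*$, with
\[
n_0=n,\qquad A_0=A,\qquad A_{\ell+1}=P_\ell^TA_\ell P_\ell .
\]
The columns of $P_0\cdots P_{\ell-1}$ are the \emph{basis functions} of level $\ell$. The problem on level $\ell_*$ is solved exactly. With absolute values taken entrywise, put
\begin{equation}\label{complexity}
s_\ell=\nnz\bigl(|P_{\ell-1}|^T\cdots|P_0|^T\,|A|\,|P_0|\cdots|P_{\ell-1}|\bigr),
\qquad
\Gamma=\frac1n\Bigl(\sum_{\ell<\ell_*}s_\ell+n_{\ell_*}^2\Bigr).
\end{equation}
The number $s_\ell$ is the size of the pattern that sparse matrix multiplication produces for $A_\ell$. We call $\Gamma$ the \emph{operator complexity}. A V-cycle with one sweep per level costs $O(\Gamma n+\sum_\ell\nnz(P_\ell))$ operations.

By the Galerkin condition, relaxing a set $\Phi$ of unknowns on any level changes the error $e$ on the finest level into $(I-S)e$, where
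\begin{equation}\label{step}
Se=\omega\sum_{\phi\in\Phi}\frac{a(e,\phi)}{a(\phi)}\,\phi,\qquad 0<\omega\le1,
\end{equation}
and unknowns are identified with their basis functions. A Gauss--Seidel step has $|\Phi|=1$ and $\omega=1$. For a damped Jacobi step we require $\|S\|_A\le1$. The exact coarsest solve is a sequence of Gauss--Seidel steps in an $a$-orthogonal basis, which we take as the basis of level $\ell_*$.

A \emph{point cycle} is any finite sequence of such steps, so V-, W- and F-cycles are included. We denote its error propagation operator by $E$ and the total number $\sum|\Phi|$ of its point relaxations by $\nu$. We also set
\[
\sigma=\min_{\|e\|_A=1}\|e-Ee\|_A\ \ge\ 1-\|E\|_A .
\]
For a symmetric cycle, $\sigma$ is the smallest eigenvalue of the preconditioned matrix.

The following sufficient condition for convergence is one half of the identity of Xu and Zikatanov \cite{XZ02}.

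\begin{lemma}\label{lem:xz}
Let $\Pi_0,\dots,\Pi_r$ be the $a$-orthogonal projections onto subspaces $W_0,\dots,W_r$, and let $E=(I-\Pi_r)\cdots(I-\Pi_0)$. Suppose that for every $u$ there are $u_0=u,\,u_1,\dots,u_r,\,u_{r+1}=0$ with
\[
u_k-u_{k+1}\in W_k,\qquad \sum_{k=0}^r\|\Pi_ku_k\|_A^2\le K\|u\|_A^2 .
\]
Then $\|E\|_A^2\le1-1/K$.
\end{lemma}

\begin{proof}
Let $e_0=u$, $x_k=\Pi_ke_k$ and $e_{k+1}=e_k-x_k$. Since $e_{k+1}$ is orthogonal to $W_k$, we have $a(e_k,u_k)-a(e_{k+1},u_{k+1})=a(x_k,\Pi_ku_k)$. Summation and the Cauchy--Schwarz inequality give $\|u\|_A^2\le K\sum_k\|x_k\|_A^2=K(\|u\|_A^2-\|Eu\|_A^2)$.
\end{proof}

We also need a necessary condition.

\begin{lemma}\label{lem:frame}
Let $\phi_1,\dots,\phi_\nu$ be the functions relaxed in a point cycle with $\sigma>0$, listed with repetitions and scaled so that $a(\phi_i)=1$. There are linear functionals $c_i$ such that, for all $v$,
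\[
v-\sum_ic_i(v)\phi_i\in\ker A,\qquad \sum_ic_i(v)^2\le\sigma^{-2}\|v\|_A^2 .
\]
\end{lemma}

\begin{proof}
Let $z$ be the initial error $e$ minus the current error. A step \eqref{step} replaces $z$ by $(I-S)z+Se$. The operator $S$ is self-adjoint with spectrum in $[0,1]$. Diagonalizing it and using the convexity of the square, we see that the step increases $\|z\|_A^2$ by at most $a(Se,e)$. Hence
\[
\sigma^2\|e\|_A^2\le\|e-Ee\|_A^2\le\sum_ia(e,\phi_i)^2=a(\widehat Se,e),\qquad \widehat S=\sum_ia(\cdot,\phi_i)\phi_i .
\]
Take $c_i(v)=a(\widehat S^{-1}v,\phi_i)$. Then $\sum_ic_i(v)^2=a(\widehat S^{-1}v,v)\le\sigma^{-2}\|v\|_A^2$.
\end{proof}

\section{$M$-matrix relatives as Galerkin operators}\label{sec:galerkin}

Let $q$ be a quadratic form on $\R^{B\cup I}$ that is positive definite on $\R^I$. Its Schur complement $\Sc_Bq$ is the form on $\R^B$ obtained by minimizing over the values on $I$. Completing the square gives
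\begin{equation}\label{square}
q(u)=(\Sc_Bq)(u_B)+\bigl|U(u_I-Hu_B)\bigr|^2,
\end{equation}
where $U$ is invertible and $H$ is the ideal interpolation. Any departure from the ideal interpolation adds a sum of squares to the Schur complement. The next lemma uses this freedom to prescribe the coarse form.

\begin{lemma}\label{lem:realize}
Let $q'$ be a quadratic form on $\R^{B\cup I'}$ with $q'(u)\ge(\Sc_Bq)(u_B)$ for all $u$. If $|I|\ge|B|+|I'|$, there is a linear map $J:\R^{B\cup I'}\to\R^{B\cup I}$ such that
\[
(Ju)_B=u_B,\qquad q(Ju)=q'(u).
\]
\end{lemma}

\begin{proof}
The form $q'(u)-(\Sc_Bq)(u_B)$ is positive semidefinite and has rank at most $|I|$. Write it as $|Zu|^2$ with $Zu\in\R^I$, set $(Ju)_I=Hu_B+U^{-1}Zu$, and use \eqref{square}.
\end{proof}

The forms $q'$ will come from the following theorem of Li and Schild \cite[Theorem 1.2]{LS}. Given a connected graph with positive edge weights, a set $B$ of at least two vertices, and $0<\varepsilon<1$, there is a connected reweighted minor with $O(\varepsilon^{-2}|B|\log(2|B|))$ edges whose pseudoinverse Laplacian form agrees with the original one, up to factors $1\pm\varepsilon$, on vectors that are supported in $B$ and have sum zero. In particular the vertices of $B$ stay distinct, and the Schur complements on $B$ agree up to factors $(1\pm\varepsilon)^{-1}$. Their randomized construction \cite[\S3]{LS} takes polynomial time. It uses the weights only through electrical computations, so in exact arithmetic its cost does not depend on their size.

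We need a version that keeps the degrees bounded and allows vertex weights. We call $G'$ a \emph{topological minor} of $G$ if $V(G')\subset V(G)$ and each edge of $G'$ is represented by a path of $G$ with the same ends, where the inner vertices of these paths are distinct and lie outside $V(G')$.

\begin{lemma}\label{lem:sparsify}
Let $b$ be a positive form on a connected graph $G$, let $\emptyset\ne B\subset V(G)$, and let $0<\varepsilon\le1$. There are a connected topological minor $G'$ containing $B$ and a positive form $b'$ on $G'$ such that
\[
|V(G')|\le C\varepsilon^{-2}|B|\log(2|B|),\qquad \Sc_Bb\le\Sc_Bb'\le(1+\varepsilon)\Sc_Bb .
\]
They can be computed in expected time polynomial in $|V(G)|$ and $1/\varepsilon$.
\end{lemma}

\begin{proof}
If there are positive vertex weights, replace them by edges to a new vertex $g$ with $u_g=0$. Call $g$ and the vertices of $B$ terminals. Apply the theorem above to the terminals with accuracy $\varepsilon/10$; the output can be checked, and the construction repeated if it fails. If there is only one terminal the lemma is trivial. Let the minor have $\mu$ edges, total weight $W$ and least weight $w$, and put $t=10|V(G)|^2\max(W,1/w)/\varepsilon$.

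Undo the contractions by giving weight $t$ to the edges of a spanning tree of each contracted set. Then delete non-terminal leaves as long as possible. The resulting connected subgraph has at most $\mu$ independent cycles. In such a graph
\begin{equation}\label{degsum}
\sum_x(\deg x-2)\le2\mu-2,
\end{equation}
so $\deg g\le2\mu+|B|$. Let $B^+$ consist of $B$ and the neighbors of $g$. Remove $g$, turning its edges back into vertex weights. Add edges of $G$, with weight $1/t$ and without creating cycles, until the subgraph is connected and spanning. By the Cauchy--Schwarz inequality along paths, the choice of $t$ ensures that the Schur complement is now within a factor $1+\varepsilon/10$ of that of the minor.

Next, as long as possible, merge parallel edges, delete leaves outside $B^+$, and merge the two edges at a vertex of degree two outside $B^+$ by the series rule. These operations do not change the Schur complement, and they leave a topological minor of $G$. Its vertices outside $B^+$ have degree at least three, so by \eqref{degsum} there are at most $2\mu+|B^+|$ of them. Multiplying all weights by $(1+\varepsilon/10)^2$ gives the stated inequalities.
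\end{proof}

\section{Partitions of planar graphs}\label{sec:partition}

The map $J$ of Lemma~\ref{lem:realize} couples all the vertices of $G'$. We therefore need partitions that cut few edges and also do not break the graphs $G'$ of the previous level into too many pieces. A set of vertices is called connected if it induces a connected subgraph. The \emph{boundary} of a part consists of its vertices that have a neighbor in another part.

We use two separator theorems.
\begin{enumerate}[(S1)]
\item For every $r\ge1$, a planar graph with $N$ vertices and degree at most $\Delta$ has a partition into connected sets of at most $Cr$ vertices that cuts at most $C\Delta N/\sqrt r$ edges. It is found in linear time by cutting the edges at the boundary vertices of an $r$-division \cite{Fred,Good}.
\item Let a $2$-connected planar multigraph have nonnegative vertex weights, each less than a third of the total. Then its vertices can be split, in polynomial time, into two connected sets that each have at least a third of the weight and are joined by at most $C(\sum_x\deg(x)^2)^{1/2}$ edges. This is the simple cycle separator theorem of Gazit and Miller \cite{GM}, applied to the dual graph.
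\end{enumerate}

\begin{lemma}\label{lem:divide}
Let $H$ be a connected loopless planar multigraph of degree at most $D$, and let $M\ge36D^4$. Let the vertices have masses with $\deg(x)^2\le\mu(x)\le M/6$ and total $\mu(H)$. Then $H$ has a partition into at most $1+6D\mu(H)/M$ connected parts that cuts at most $C\mu(H)/\sqrt M$ edges. Each part has mass at most $M$, and at most $C\sqrt M$ edges leave it. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
We first show how to split a connected set $X$ of mass $m>M$ whose vertex masses lie between $\deg(x)^2$ and $M/3$. We claim that $X$ splits into connected sets of masses $m_1\le m_2$ with
\begin{equation}\label{bond}
m_1\ge\frac m{3D},\qquad \text{number of edges between them}\le\frac{Cm_1}{\sqrt m}.
\end{equation}
If some component of some $X\setminus\{x\}$ has mass between $m/(3D)$ and $2m/3$, split it off. This cuts at most $D\le\sqrt m/(6D)$ edges, so \eqref{bond} holds. Otherwise, as $X\setminus\{x\}$ has at most $D$ components, it has one of mass greater than $2m/3$, for every $x$. Following these heavy components in the tree of blocks and cut vertices, we reach a block $Z$ such that the heavy component of each $x\in Z$ contains $Z\setminus\{x\}$. Give $x\in Z$ the mass of all vertices outside its heavy component. These weights are less than $m/3$ and sum to $m$. Hence $Z$ has at least four vertices and is $2$-connected, and (S2) gives \eqref{bond}.

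Starting from $H$, split any set of mass greater than $M$ in this way. Whenever an edge is cut, add $\theta\sqrt M$ to the masses of both its ends, where $\theta\le1$ is fixed below. Vertex masses stay below $M/3$. Consider the sum over the current sets of $\psi(\text{mass})$, where $\psi(m)=m/\sqrt{m+M}$. Adding mass does not decrease this sum, and a split increases it by
\[
\psi(m_1)+\psi(m_2)-\psi(m)\ge m_1\bigl[(m/2+M)^{-1/2}-(m+M)^{-1/2}\bigr]\ge\frac{m_1}{12\sqrt m}.
\]
Since $\psi(m)\le m/\sqrt M$, the total number $z$ of cut edges satisfies
\[
z\le C_1\bigl(\mu(H)+2\theta\sqrt M\,z\bigr)/\sqrt M
\]
with an absolute constant $C_1\ge1$. For $\theta=1/(4C_1)$ we obtain $z\le2C_1\mu(H)/\sqrt M$, and the final total mass is at most $2\mu(H)$. Each part has final mass at most $M$, so at most $\sqrt M/\theta$ edges leave it. If any split was made, each part has final mass at least $M/(3D)$, which bounds the number of parts.
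\end{proof}

In the rest of this section and in the next, $C$ depends only on $\Delta$ unless stated otherwise, and $R$ is an integer that is sufficiently large in terms of $\Delta$. We make no attempt to reduce the exponents.

\begin{lemma}\label{lem:partition}
Let $G$ be a connected planar graph with $N$ vertices and degree at most $\Delta$, partitioned into connected \emph{clusters} of at most $R^{64}$ vertices. Then $G$ has a partition into connected \emph{parts} with the following properties.
\begin{enumerate}[(a)]
\item Each part has at most $R^{120}$ vertices. It either is a cluster or has at most $R^{61}$ boundary vertices.
\item There are at most $N/R^{59}$ boundary vertices in total.
\item Each cluster meets at most $R^{55}$ parts.
\end{enumerate}
The partition can be computed in $NR^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Apply (S1) with $r=R^{148}$, and mark the cut edges. There are at most $CN/R^{74}$ of them.

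Every cluster that contains more than $R^{54}$ marked edges is made a part. There are at most $CN/R^{128}$ such clusters, and at most $CN/R^{64}$ edges leave them. Delete these clusters and all marked edges, and call the components of the remainder \emph{pieces}. Each piece has at most $CR^{148}$ vertices, and in total at most $CN/R^{64}$ edges of $G$ leave pieces.

Call a piece \emph{crowded} if more than $R^{94}$ edges leave it. There are at most $CN/R^{158}$ crowded pieces, with at most $CN/R^{10}$ vertices in total. The clusters that contain a marked edge also have at most $CN/R^{10}$ vertices in total. Call a remaining cluster \emph{protected} if it contains a marked edge or lies in a crowded piece.

The marked edges break a protected cluster into at most $R^{54}+1$ connected fragments. By cutting subtrees off a spanning tree, divide each fragment into connected \emph{groups} of at most $\Delta R^{10}$ vertices, all but one of which have at least $R^{10}$ vertices. A protected cluster then consists of at most $3R^{54}$ groups. Every other vertex of a piece is a group by itself.

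In each piece, contract the groups, discard loops, and give a group $Y$ the mass
\[
(\Delta|Y|)^2+R^{60}\cdot(\text{number of edges from $Y$ that leave the piece}).
\]
This is at most $CR^{70}$. Since only $CN/R^{10}$ vertices are protected, the masses in all pieces add up to at most $CN$. Apply Lemma~\ref{lem:divide} to each piece, with $D=\Delta^2R^{10}$ and $M=R^{120}$, to obtain the remaining parts.

Each of these parts has at most $M$ vertices. At most $R^{60}$ of its edges leave the piece, and at most $CR^{60}$ go to other parts of the piece. This proves (a). Altogether at most $CN/R^{60}$ edges are cut, which proves (b). A protected cluster meets at most $3R^{54}$ parts, because groups are not split. An unprotected cluster lies in one piece that is not crowded. Such a piece has mass at most $CR^{158}$, and so it is divided into at most $CR^{48}$ parts. This proves (c). After the use of (S1) and linear time bookkeeping, all the work is done within single pieces and is polynomial in their size.
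\end{proof}

\section{An optimal V-cycle in two dimensions}\label{sec:2d}

Let $G_0$ be a connected planar graph with $n$ vertices and degree at most $\Delta$. Let $a_0=a$ be a graph form on it with a $\kappa$-relative $b_0$. Put $R_k=2^kR$. We construct planar graphs $G_k$ with $N_k$ vertices and degree at most $\Delta$, together with forms $a_k$, $b_k$ and clusters. The clusters of $G_0$ are its single vertices.

If $N_k\le R_k^{120}$, we stop, set $k_*=k$, and let $\cX_k$ consist of the single part $V(G_k)$. Otherwise let $\cX_k$ be the partition given by Lemma~\ref{lem:partition} with $R_k$ in place of $R$. A part $X$ then has a nonempty boundary $B_X$, and we put $I_X=X\setminus B_X$. Let $a_X$ and $b_X$ consist of the terms of $a_k$ and $b_k$ that belong to the vertices of $X$ and the edges inside $X$.

We call $X$ \emph{reduced} if $|X|>R_k^3|B_X|$. For a reduced part, apply Lemma~\ref{lem:sparsify} to $b_X$ and $B_X$ with $\varepsilon=1/R_k$. It gives a positive form $b_X'$ on a graph with vertex set $X'\subset X$, where
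\[
|X'|\le(R_k^3-1)|B_X|\le|I_X| .
\]
Replace the graph inside $X$ by this graph, and replace \emph{both} $a_X$ and $b_X$ by $b_X'$. For any other part put $X'=X$ and change nothing. The edges between parts are kept with their weights. This defines $G_{k+1}$, $a_{k+1}$ and $b_{k+1}$, and the sets $X'$ are the new clusters.

The graph $G_{k+1}$ is a connected topological minor of $G_k$, so it is planar of degree at most $\Delta$. Every cluster is connected and satisfies $|X'|\le\min(|X|,R_k^3|B_X|)$. By Lemma~\ref{lem:partition}(a) it has at most $R_k^{64}$ vertices, so the construction can continue. By Lemma~\ref{lem:partition}(b),
\begin{equation}\label{decay}
N_{k+1}\le N_k/R_k^{56}.
\end{equation}
Let $F_k$ be the union of the sets $I_X$ over the reduced parts $X\in\cX_k$.

\begin{lemma}\label{lem:chain}
For every $k\le k_*$, the form $b_k$ is a $\kappa$-relative of $a_k$. For $k<k_*$ there is an injective map $J_k:\R^{N_{k+1}}\to\R^{N_k}$ with $a_k(J_ku)=a_{k+1}(u)$. It keeps the values outside $F_k$, and the values of $J_ku$ on a part $X$ depend only on those of $u$ on $X'$.
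\end{lemma}

\begin{proof}
We use induction on $k$. Let $X$ be reduced. On $\R^{I_X}$ we have $a_X=a_k\ge b_k/\kappa$, which is positive definite there. Moreover $\Sc_{B_X}a_X\le\Sc_{B_X}b_X\le\Sc_{B_X}b_X'$. So Lemma~\ref{lem:realize} applies to $q=a_X$ and $q'=b_X'$. Let $J_k$ be the resulting map on each reduced part and the identity on the other parts. The edges between parts involve only boundary values, and hence $a_k(J_ku)=a_{k+1}(u)$.

Put $d_k=b_k-a_k$. The form $d_{k+1}$ consists of those terms of $d_0$ whose edge or vertex has not been inside a reduced part. All terms are nonnegative, and $J_0,\dots,J_k$ keep the values on which they depend. Therefore
\[
d_{k+1}(u)\le d_0(J_0\cdots J_ku)\le(\kappa-1)a_0(J_0\cdots J_ku)=(\kappa-1)a_{k+1}(u),
\]
and $b_{k+1}$ is a $\kappa$-relative of $a_{k+1}$. Finally, if $J_ku=0$, then $b_{k+1}(u)=0$. So $u$ is constant, and it vanishes because $J_k$ keeps the boundary values.
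\end{proof}

We identify functions on $G_k$ with their images under $J_0\cdots J_{k-1}$. This gives nested spaces $V_0\supset V_1\supset\cdots$, and the restriction of $a$ to $V_k$ is $a_k$. Let $W_k\subset V_k$ consist of the functions on $G_k$ that vanish outside $F_k$, and let $W_{k_*}=V_{k_*}$.

It remains to choose bases. On a reduced part write $a_X$ as in \eqref{square}, and let $T_k$ act by $(u_B,y)\mapsto(u_B,Hu_B+U^{-1}y)$. On the other parts, and for $k=k_*$, let $T_k$ be the identity. Our hierarchy is
\begin{equation}\label{hierarchy}
P_0=T_0,\qquad P_{k+1}=T_k^{-1}J_kT_{k+1}\quad(0\le k<k_*).
\end{equation}
Level $k+1$ spans $V_k$. For $k<k_*$ its Galerkin matrix is the direct sum of the identity on $F_k$ and the Schur complement of $a_k$ on the other vertices. We call $F_k$ the set of \emph{$F$-points} of this level; level $0$ has none. The corresponding basis functions form an $a$-orthonormal basis of $W_k$.

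We consider the V-cycle with one pre-smoothing sweep per level. The cycle with one post-smoothing sweep is the adjoint of such a cycle and obeys the same bounds. Put $\theta=\prod_{k\ge0}(1+1/R_k)\le e^{2/R}$.

\begin{lemma}\label{lem:convergence}
With Gauss--Seidel sweeps over the $F$-points,
\[
\|E\|_A^2\le1-\frac1{\theta(2\kappa-1)^2}.
\]
If $a$ is positive and $b_0=a$, then $\|E\|_A^2\le1-1/\theta$ also holds with sweeps over all unknowns of every level, in any order.
\end{lemma}

\begin{proof}
Given $u_k\in V_k$ with $k<k_*$, define $u_{k+1}\in V_{k+1}$ by keeping the values outside $F_k$ and minimizing $b_X'$ inside each reduced part. Then $u_k-u_{k+1}\in W_k$, and by Lemma~\ref{lem:sparsify}
\begin{equation}\label{descent}
b_{k+1}(u_{k+1})\le(1+1/R_k)\bigl(b_k(u_k)-t_k^2\bigr),\qquad
t_k=\sup_{x\in W_k}\frac{b_k(u_k,x)}{b_k(x)^{1/2}},
\end{equation}
where $t_k=0$ if $W_k=\{0\}$. Start from $u_0=u$ and put $t_{k_*}^2=b_{k_*}(u_{k_*})$. Dividing \eqref{descent} by $\prod_{j\le k}(1+1/R_j)$ and summing gives
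\[
\sum_{k\le k_*}t_k^2\le\theta\,b_0(u)\le\theta\kappa\,a(u).
\]
Let $\eta_k^2=d_k(u_k)-d_{k+1}(u_{k+1})$ and $\eta_{k_*}=0$. For $k<k_*$, $\eta_k^2$ is the sum of the terms of $d_k(u_k)$ inside reduced parts, and $\sum_k\eta_k^2\le(\kappa-1)a(u)$. All other terms of $d_k$ vanish on $W_k$. Hence, for $x\in W_k$,
\[
|a(u_k,x)|\le t_k\,b_k(x)^{1/2}+\eta_k\,d_k(x)^{1/2}
\le\bigl(\sqrt\kappa\,t_k+\sqrt{\kappa-1}\,\eta_k\bigr)\|x\|_A .
\]
This bounds $\|\Pi_ku_k\|_A$, and the same bound is immediate for $k=k_*$. By Minkowski's inequality,
\[
\Bigl(\sum_k\|\Pi_ku_k\|_A^2\Bigr)^{1/2}\le\bigl(\sqrt\theta\,\kappa+\kappa-1\bigr)\|u\|_A .
\]
A sweep over $F_k$ applies $I-\Pi_k$, so Lemma~\ref{lem:xz} proves the first assertion.

Now let $a_k=b_k$ for all $k$, and let $\rho_k$ be the squared norm of the cycle started on level $k+1$. Then $\rho_{k_*}=0$. For $k<k_*$, a full sweep turns an error $e\in V_k$ into $v$ with $\|v\|_A\le\|e\|_A$. Since the $F$-points are decoupled, $v$ is orthogonal to $W_k$, whatever the order of the sweep. Let $w\in V_{k+1}$ be obtained from $v$ as $u_{k+1}$ was from $u_k$. Then $a(v,w)=\|v\|_A^2$ and $\|w\|_A^2\le(1+1/R_k)\|v\|_A^2$. So the projection $v_c$ of $v$ onto $V_{k+1}$ satisfies $\|v_c\|_A^2\ge\|v\|_A^2/(1+1/R_k)$. After the coarse correction the squared error is at most $\|v\|_A^2-(1-\rho_{k+1})\|v_c\|_A^2$. Thus $1-\rho_k\ge(1-\rho_{k+1})/(1+1/R_k)$, and $\rho_0\le1-1/\theta$. A sweep on level $0$ does not increase the error.
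\end{proof}

We turn to the sparsity patterns. Fix $k\le k_*$. Define sets $\Up(X)\subset\cX_k$ by $\Up(Y)=\{Y\}$ for $Y\in\cX_k$ and
\[
\Up(X)=\bigcup\{\Up(Z):Z\in\cX_{j+1},\ Z\cap X\ne\emptyset\}\qquad(X\in\cX_j,\ j<k).
\]
A part $Z\in\cX_{j+1}$ meets $X$ only in the cluster $X'$. By Lemma~\ref{lem:partition}(c),
\[
|\Up(X)|\le Q_k:=(R_1\cdots R_k)^{55}.
\]
Say that two distinct parts of $\cX_k$ \emph{interact} if both belong to $\Up(X)\cup\Up(\widetilde X)$ for some $X,\widetilde X\in\cX_0$ that are equal or joined by an edge.

\begin{lemma}\label{lem:pairs}
There are at most $17Q_k|\cX_k|$ interacting pairs.
\end{lemma}

\begin{proof}
Let $\cS\subset\cX_k$ and write $\cS(X)=\cS\cap\Up(X)$. For $j=k,\dots,0$ we construct disjoint connected sets $U_Y\subset V(G_j)$, $Y\in\cS$, such that for every $X\in\cX_j$:
\begin{enumerate}[(i)]
\item $U_Y$ meets $X$ only if $Y\in\cS(X)$;
\item if $\cS(X)\ne\emptyset$, then the sets $U_Y$ cover $X$;
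\item if $\cS(X)=\{Y,\widetilde Y\}$ with $Y\ne\widetilde Y$, then $U_Y$ and $U_{\widetilde Y}$ are adjacent.
\end{enumerate}
For $j=k$ take $U_Y=Y$. Suppose that the sets are given in $G_{j+1}$. For each edge of $G_{j+1}$ whose ends are both covered, add the inner vertices of its path in $G_j$ to the set containing one of the ends. The sets stay disjoint and connected, and adjacent sets stay adjacent. A path with inner vertices lies inside a single part of $\cX_j$, so (i) holds. If $\cS(X)\ne\emptyset$, then $X$ meets a covered part of $\cX_{j+1}$. As $X$ is connected, we can grow the sets that meet $X$ inside $X$ until they cover it. This gives (ii) and preserves (i).

For (iii), if some $Z\in\cX_{j+1}$ meeting $X$ has $\cS(Z)=\{Y,\widetilde Y\}$, the adjacency is inherited. Otherwise $X$ meets parts $Z,\widetilde Z\in\cX_{j+1}$ with $\cS(Z)=\{Y\}$ and $\cS(\widetilde Z)=\{\widetilde Y\}$. These lie in $U_Y$ and $U_{\widetilde Y}$. So both sets meet the connected set $X$, and together they cover it. Hence they are adjacent.

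For each interacting pair $\{Y,\widetilde Y\}$ fix witnesses $X,\widetilde X\in\cX_0$, and say that the pair \emph{survives} if $\cS(X)\cup\cS(\widetilde X)=\{Y,\widetilde Y\}$. Then $U_Y$ and $U_{\widetilde Y}$ are adjacent in $G_0$. Indeed, either (iii) applies, or the adjacent parts $X$ and $\widetilde X$ lie one in each set. Contracting the sets $U_Y$ preserves planarity, so at most $3|\cS|$ pairs survive.

Now put each part in $\cS$ independently with probability $p=1/(2Q_k)$. A given pair survives with probability at least $p^2(1-p)^{2Q_k-2}\ge p^2/e$. Taking expectations, the number of pairs is at most $3e|\cX_k|/p\le17Q_k|\cX_k|$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:2d}
Let $a$ be a graph form on a connected planar graph with $n$ vertices and degree at most $\Delta$, let $b$ be a $\kappa$-relative of $a$, and let $0<\delta<1$. There is a Galerkin hierarchy, with $n_1=n$ and $n_{\ell+1}\le n_\ell/2$ for $\ell\ge1$, that has the following properties with $C=C(\Delta,\delta)$.
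\begin{enumerate}[(i)]
\item $\Gamma\le C$ and $\sum_\ell\nnz(P_\ell)\le Cn$.
\item The V-cycle with one Gauss--Seidel sweep over the $F$-points of each level satisfies
\[
\|E\|_A^2\le1-\frac{1-\delta}{(2\kappa-1)^2}.
\]
\item If $a$ is positive and $b=a$, then every $A_\ell$ is an $M$-matrix, and the V-cycle with one full Gauss--Seidel sweep per level, in any order, satisfies $\|E\|_A^2\le\delta$.
\item A randomized algorithm computes the hierarchy from $a$ and $b$ in at most $Cn$ expected operations of exact real arithmetic, including square roots.
\end{enumerate}
\end{theorem}

\begin{proof}
Use \eqref{hierarchy} with $R$ so large that $1/\theta\ge1-\delta$. The dimensions decrease by \eqref{decay}. Assertions (ii) and (iii) follow from Lemma~\ref{lem:convergence}, since Schur complements of $M$-matrices are $M$-matrices.

By \eqref{decay}, $Q_kN_k\le nR_k^{55}/(R_0\cdots R_{k-1})$. As $R_k=2^kR$, for every fixed $p$ we have
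\begin{equation}\label{summable}
\sum_kR_k^pQ_kN_k\le C(p,R)\,n .
\end{equation}
The matrix $T_k$ is block diagonal with respect to $\cX_k$. By Lemma~\ref{lem:chain}, an entry of $P_{k+1}$ can therefore be nonzero only if the part in $\cX_k$ of its row meets the part in $\cX_{k+1}$ of its column. Hence $\nnz(P_0)\le nR_0^{120}$ and $\nnz(P_{k+1})\le N_kR_{k+1}^{175}$.

For the same reason, the entry of $|P_0|\cdots|P_k|$ in a row $x\in X\in\cX_0$ and a column $y\in Y\in\cX_k$ can be nonzero only if $Y\in\Up(X)$. So every position counted in $s_{k+1}$ joins two vertices whose parts are equal or interact. Lemma~\ref{lem:pairs} gives
\[
s_{k+1}\le35\,Q_kN_kR_k^{240}.
\]
Also $s_0\le(\Delta+1)n$ and $N_{k_*}^2\le N_{k_*}R_{k_*}^{120}$. Now (i) follows from \eqref{summable}.

Step $k$ of the construction consists of Lemma~\ref{lem:partition}, followed by Lemma~\ref{lem:sparsify} and dense linear algebra on sets of at most $R_k^{O(1)}$ vertices. Its expected cost is $N_kR_k^{O(1)}$, and (iv) also follows from \eqref{summable}.
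\end{proof}

Together with Lemma~\ref{lem:fem}, this gives the multilevel counterpart of the theorem of \cite{XZZ} in the plane.

\begin{corollary}\label{cor:fem}
Consider the linear finite element discretization of \eqref{pde} with $d=2$, on a triangulation whose angles are at least $\vartheta$. For every positive scalar coefficient there is a Galerkin hierarchy whose V-cycle, with one Gauss--Seidel sweep over the $F$-points of each level, costs at most $Cn$ operations and satisfies $\|E\|_A\le1-1/C$. Its operator complexity is at most $C$, and its expected setup cost in exact arithmetic is at most $Cn$. The constant $C$ depends only on $\vartheta$.
\end{corollary}

\section{Jump coefficient problems in three dimensions}\label{sec:3d}

Planarity was used in Lemma~\ref{lem:pairs} to bound the number of overlapping basis functions. We now show that in three dimensions no such bound is possible. In this section $C$ and $c$ are positive absolute constants.

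Let $L$ be a large power of two. Divide $\Omega=(0,2L-1)^3$ into unit cubes, and each cube into the six tetrahedra around its main diagonal. With Neumann boundary conditions there are $n=8L^3$ unknowns. The coefficient will be constant on each cube. Then $a$ is a sum over the edges of the cubes, and a cube with coefficient $\alpha$ adds between $\alpha/6$ and $\alpha/3$ to the weight of each of its edges.

For $0\le i<L$ and $0\le k<L/2$ we define \emph{$x$-wires} and \emph{$y$-wires}
\[
[0,2L-1]\times[2i,2i+1]\times[4k,4k+1],\qquad
[2i,2i+1]\times[0,2L-1]\times[4k+2,4k+3].
\]
The wires are disjoint. Along each wire, the cube with longitudinal coordinate in $[2i-1,2i]$ has a coefficient $\gamma_i\in(0,1]$, $1\le i<L$. The other cubes of the wires have coefficient $1$, and the rest of $\Omega$ has coefficient $\epsilon$.

An $x$-wire and a $y$-wire with the same $k$ form a \emph{crossing} $\chi$. To it belong the two nodes
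\[
p_\chi=(2i',2i,4k+1),\qquad q_\chi=(2i',2i,4k+2),
\]
where $i$ and $i'$ are the indices of the $x$-wire and the $y$-wire. The entry of $A$ between these nodes is nonzero. There are $m=L^3/2=n/16$ crossings, and $L$ of them lie on each wire. We describe the $x$-wires and the points $p_\chi$; the same statements hold for the $y$-wires and the points $q_\chi$.

For a power of two $r\le L$, divide the crossings along each wire into consecutive \emph{blocks} of length $r$. The vectors that are constant on these blocks form a subspace $\mathcal U_r\subset\R^m$ of dimension $m/r$. Let $\phi|_p=(\phi(p_\chi))_\chi$. Consecutive points $p_\chi$ of a wire are joined by two edges of weight at least $\gamma_i/6$, so the discrete Poincar\'e inequality gives
\begin{equation}\label{poincare}
\operatorname{dist}(\phi|_p,\mathcal U_r)^2\le\frac{12r^2}{\min\{\gamma_i:r\nmid i\}}\,a(\phi).
\end{equation}
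Conversely, given values $v_0,\dots,v_{L-1}$ on each $x$-wire, assign $v_i$ to the nodes of the wire with longitudinal coordinate $2i$ or $2i+1$, and zero to the nodes of the $y$-wires. The resulting function satisfies
\begin{equation}\label{testenergy}
a(v)\le\sum_{\text{wires}}\Bigl(\sum_i\gamma_i(v_i-v_{i-1})^2+C\epsilon\sum_iv_i^2\Bigr).
\end{equation}

A \emph{test family} of length $h$ consists of one such function for each block of length $h$. Its values lie in $[0,1]$, vanish outside the block, and equal $1$ on at least $7/8$ of the block. The family has \emph{energy} $\beta$ if the combination with coefficient vector $y$ has energy at most $\beta|y|^2$ for every $y$.

We use the following column selection theorem of Guruswami and Sinop \cite{GS}. If the squared distances of finitely many vectors to a subspace of dimension $D$ add up to $s$, then some $2D$ or fewer of them span a subspace for which the corresponding sum is at most $2s$.

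\begin{lemma}\label{lem:scales}
Fix a Galerkin hierarchy and a point cycle with $\sigma>0$, and put $\eta=2^{-10}$. Suppose that for $j=1,\dots,j_*$, and for both kinds of wires, we have \eqref{poincare} for blocks of length $r_j$ with constant $\lambda_j$, and a test family of length $h_j$ and energy $\beta_j$. Suppose also that
\begin{equation}\label{scales}
1+\sum_{i>j}\frac{2m}{r_i}\le\eta\frac m{h_j},\qquad
\frac{2\nu\lambda_j\beta_j}{\sigma^2}\le\eta m .
\end{equation}
Then $\Gamma\ge j_*/96$.
\end{lemma}

\begin{proof}
Let $\Psi_j$ be the $m\times(m/h_j)$ matrix whose columns are the test functions of length $h_j$, evaluated at the points $p_\chi$. Its columns have disjoint supports, so $\|\Psi_j\|_2^2\le h_j$. We first choose disjoint sets $\cF_{j_*},\dots,\cF_1$ of basis functions with $|\cF_j|\le2m/r_j$, and matrices $\widetilde\Psi_j$ with columns in the span of $\{\phi|_p:\phi\in\cF_j\}$, such that
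\begin{equation}\label{approx}
\|\Psi_j-\widetilde\Psi_j\|_F^2\le4\eta m .
\end{equation}

Suppose that the sets $\cF_i$ with $i>j$ have been chosen. Expand the test functions by Lemma~\ref{lem:frame}. This gives $\Psi_j=\Phi Z+Y$, where $Y$ collects the constants and the functions already chosen. The columns of $\Phi$ are the remaining vectors $\phi_i|_p$, and $\|Z\|_2^2\le\beta_j/\sigma^2$. By \eqref{scales}, $Y$ has rank at most $\eta m/h_j$. If $\Pi$ is the orthogonal projection onto $\ker Y$, then
\[
\Psi_j\Pi=\Phi Z\Pi,\qquad \|\Psi_j-\Psi_j\Pi\|_F^2\le\eta m .
\]
The squared distances of the columns of $\Phi$ to $\mathcal U_{r_j}$ add up to at most $\nu\lambda_j$. Choose $\cF_j$ by the column selection theorem, and let $\widetilde\Psi_j$ be the projection of $\Phi Z\Pi$ onto the span of the chosen columns. Then
\[
\|\Psi_j\Pi-\widetilde\Psi_j\|_F^2\le2\nu\lambda_j\beta_j/\sigma^2\le\eta m,
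\]
and \eqref{approx} follows. In the same way we obtain disjoint sets $\cF_j'$ and matrices $\Psi_j'$, $\widetilde\Psi_j'$ for the $y$-wires.

Fix $j$. At most $m/8$ rows of $\Psi_j$ fail to be coordinate unit vectors. By \eqref{approx}, at most $m/16$ rows of $\Psi_j-\widetilde\Psi_j$ have norm greater than $1/4$. The same holds for the $y$-wires, so at least $m/2$ crossings avoid all four exceptions. For each of these crossings, the tensor product of its rows in $\widetilde\Psi_j$ and $\widetilde\Psi_j'$ is within $9/16$ of a coordinate unit vector. These unit vectors are distinct, since two wires cross only once. A matrix with $g$ orthonormal rows has squared Frobenius distance at least $g-\rho$ from every matrix of rank $\rho$. So the matrix of the tensor products has rank at least $(1-\frac{81}{256})\frac m2\ge\frac m3$. Its columns are linear combinations of the vectors
\begin{equation}\label{products}
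\bigl(\phi(p_\chi)\,\phi'(q_\chi)\bigr)_\chi,\qquad \phi\in\cF_j,\quad\phi'\in\cF_j'.
\end{equation}

If $\phi$ and $\phi'$ in \eqref{products} belong to different levels, expand the coarser one in the basis of the level of the other. It follows that there are at least $m/3$ ordered pairs $(\phi,\phi')$ of basis functions \emph{of a common level} that have a nonzero product vector and satisfy $\phi\in\cF_j$ or $\phi'\in\cF_j'$. Since $A$ couples $p_\chi$ and $q_\chi$, each such pair is a position counted in \eqref{complexity}. By disjointness, a pair occurs for at most two values of $j$. Hence $\Gamma n\ge j_*m/6=j_*n/96$.
\end{proof}

\begin{theorem}\label{thm:3d}
Let $L$ be a sufficiently large power of two and $n=8L^3$.
\begin{enumerate}[(i)]
\item Let $\alpha=1$ in the wires and $\alpha=\epsilon\in(0,L^{-2}]$ elsewhere. Every convergent point cycle in every Galerkin hierarchy satisfies
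\[
\frac\nu{\sigma^2}\ge c\,n^{1+2\gamma},\qquad
\frac\nu{1-\|E\|_A}\ge c\,n^{1+\gamma},\qquad
\gamma=4^{-96\Gamma-3}.
\]
\item For every $\Theta\ge1$ there is a coefficient with $O(\log n)$ values such that every Galerkin hierarchy admitting a point cycle with $\nu/\sigma^2\le\Theta$ has $\Gamma\ge c\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\Lambda=\nu/(\sigma^2n)$. Since $\nu\ge n-1$ and $\sigma\le2$, we have $\Lambda\ge1/8$. On a block of length $h\ge16$ take the trapezoid
\[
v_i=\min\{1,\ 16i/h,\ 16(h-1-i)/h\},\qquad0\le i<h .
\]
These functions form a test family. By \eqref{testenergy} its energy is at most $32/h+C\epsilon h\le C/h$.

Let $\rho$ be the least power of two with $\rho\ge C_2\Lambda$, where $C_2$ is a large absolute constant. Let $j_*\ge0$ be the number of integers $j\ge1$ with $\rho^{4^j}\le L$, and put
\[
r_j=\rho^{4^{j-1}},\qquad h_j=r_j^3\qquad(1\le j\le j_*).
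\]
Then $\lambda_j\beta_j\le Cr_j^2/h_j\le C/\rho$, which gives the second condition in \eqref{scales}. The first holds because $\sum_{i>j}2m/r_i\le4m/(h_j\rho)$ and $m/h_j\ge L^2/2$. By Lemma~\ref{lem:scales}, $j_*\le96\Gamma$. As $\rho^{4^{j_*+1}}>L$, we conclude that
\[
2C_2\Lambda\ge\rho\ge L^{4^{-96\Gamma-1}}\ge c\,n^{2\gamma}.
\]
This is the first inequality. The second follows from $1-\|E\|_A\le\sigma$ and $\nu\ge n-1$.

(ii) Let $\rho=2^{13}$, $j_*=\lfloor\log_\rho L\rfloor$ and $\tau=1/\Theta$. Put $\gamma_i=\tau^s$, where $\rho^s$ is the largest power of $\rho$ dividing $i$, and put $\epsilon=\tau^{j_*}/L$. Take $r_j=h_j=\rho^j$, with the indicator functions of the blocks as test families. By \eqref{poincare} and \eqref{testenergy},
\[
\lambda_j\le12L^2\tau^{1-j},\qquad\beta_j\le C\tau^j .
\]
Hence $2\nu\lambda_j\beta_j/\sigma^2\le CL^2\le\eta m$ for large $L$. The first condition in \eqref{scales} holds as in (i). Lemma~\ref{lem:scales} gives $\Gamma\ge j_*/96\ge c\log n$.
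\end{proof}

In particular, for the two-valued coefficient in (i), uniformly convergent point cycles with $O(n)$ relaxations require $\Gamma\ge c\log\log n$ for large $n$.

\begin{remark}
The matrices in Theorem~\ref{thm:3d} are $M$-matrices with a seven-point stencil. They admit uniformly convergent two-level methods \cite{XZZ} and non-Galerkin multilevel preconditioners of linear size \cite{LPS}. The obstruction comes from the weak connections between the wires, which the Galerkin product carries to every level. The theorem concerns the symbolic patterns \eqref{complexity}. It does not apply to methods that drop entries from the coarse matrices, even entries that cancel exactly, or to methods that relax whole wires as blocks.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BMR} A.~Brandt, S.~McCormick and J.~Ruge. Algebraic multigrid (AMG) for sparse matrix equations. In \emph{Sparsity and its Applications}, Cambridge University Press, 1985.

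\bibitem{RS} J.~W. Ruge and K.~St\"uben. Algebraic multigrid. In \emph{Multigrid Methods}, SIAM, 1987.

\bibitem{XZ17} J.~Xu and L.~Zikatanov. Algebraic multigrid methods. \emph{Acta Numerica} 26, 2017.

\bibitem{KSA} O.~A. Krzysik, B.~S. Southworth and H.~Al Daas. Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids. arXiv:2606.18404, 2026.

\bibitem{XZZ} J.~Xu, H.~Zhang and L.~Zikatanov. A unified approach to the design and analysis of AMG. arXiv:1705.07806, 2017.

\bibitem{XuZhu} J.~Xu and Y.~Zhu. Uniform convergent multigrid methods for elliptic problems with strongly discontinuous coefficients. \emph{Math. Models Methods Appl. Sci.} 18, 2008.

\bibitem{NN} A.~Napov and Y.~Notay. An algebraic multigrid method with guaranteed convergence rate. \emph{SIAM J. Sci. Comput.} 34, 2012.

\bibitem{FS} R.~D. Falgout and J.~B. Schroder. Non-Galerkin coarse grids for algebraic multigrid. \emph{SIAM J. Sci. Comput.} 36, 2014.

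\bibitem{KM} I.~Koutis and G.~L. Miller. A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians. In \emph{Proc. SODA}, 2007.

\bibitem{LPS} Y.~T. Lee, R.~Peng and D.~A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204, 2015.

\bibitem{JS} A.~Jambulapati and A.~Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. arXiv:2011.08806, 2020.

\bibitem{Simons} N.~Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.

\bibitem{LS} H.~Li and A.~Schild. Spectral subspace sparsification. In \emph{Proc. FOCS}, 2018. arXiv:1810.03224.

\bibitem{CKT} H.-C. Chang, R.~Krauthgamer and Z.~Tan. Almost-linear $\varepsilon$-emulators for planar graphs. In \emph{Proc. STOC}, 2022.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.

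\bibitem{XZ02} J.~Xu and L.~Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. \emph{J. Amer. Math. Soc.} 15, 2002.

\bibitem{Fred} G.~N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. \emph{SIAM J. Comput.} 16, 1987.

\bibitem{Good} M.~T. Goodrich. Planar separators and parallel polygon triangulation. \emph{J. Comput. System Sci.} 51, 1995.

\bibitem{GM} H.~Gazit and G.~L. Miller. Planar separators and the Euclidean norm. In \emph{Algorithms (SIGAL '90)}, Lecture Notes in Computer Science 450, Springer, 1990.

\bibitem{GS} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{Proc. SODA}, 2012.

\end{thebibliography}

\end{document}
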